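# Does LoRA Rank Theory Need a Probability Floor? Polylogarithmic Rank–Error Bounds for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ query update reproduces a target attention function only up to some expected Kullback–Leibler (KL) error $\mathcal E_r$. Conangla Planes bracketed this error by a task-weighted spectral tail $T_r$. The two ends of that bracket differ by a factor of at least $1/a$, where $a$ is the smallest target probability, and hence by at least the context length $n$.

We first find the best lower bound under the same hypotheses, within a factor of six. We then replace the floor by log-concavity, which reduces the dependence on $1/a$ to a polynomial in $L$, the mean of $\log(1/\min_i p_{*,i})$. For centered log-concave queries and arbitrary fixed keys, a reweighted spectral tail gives necessary and sufficient rank conditions whose thresholds differ by a polynomial in $L$. Random keys cost one geometric constant, which a convex relaxation removes at twice the rank. For exchangeable log-concave keys and queries with a bounded fourth-moment ratio, $\mathcal E_r$ equals $\min\{T_r/n,\sqrt{T_r/n}\}$ up to a polynomial in $L$. Examples show that the powers of $L$ in both lower bounds are optimal.

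## 1 Introduction

Low-rank adaptation (LoRA) [10] restricts a fine-tuning update to rank $r$. To choose $r$, one would like to know how much of a desired attention pattern this restriction loses.

Conangla Planes [7, Theorem 4.1] answered this for the query projection of one head. With $\psi(t)=\min\{t^2,t\}$, the smallest expected attention KL at rank $r$ satisfies

$$
\frac{a\,\psi(\sqrt{T_r})}{2e^2(1+\Lambda\sqrt\kappa)}
\le \mathcal E_r\le \min\{T_r/4,\sqrt{2T_r}\}. \tag{1}
$$

Here $T_r$ is a weighted spectral tail of the target update, $\Lambda$ and $\kappa$ control keys and queries, and $a$ is an almost-sure floor on the target probabilities.

The floor is the main weakness of (1). It is at most $1/n$ on contexts of length $n$, and it decays exponentially in the range of the scores. For Gaussian scores it is zero. The target-Fisher alternative in [7] restricts the candidates, and the high-mass alternative still needs a floor on the selected tokens. We obtain two-sided bounds for the unrestricted problem with no floor.

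**Overview of the results.** Theorem 4.1 keeps the hypotheses of (1) and raises its lower bound to

$$
\frac{aT_r}{2+\sqrt{2\Lambda\kappa T_r}}.
$$

This is optimal up to an absolute constant. Further progress therefore needs information beyond these four parameters.

The information we use is log-concavity, which covers Gaussian laws and uniform laws on convex bodies. Let $L$ bound the mean of $\log(1/\min_i p_{*,i})$. When a floor exists, $L=\max\{1,\log(1/a)\}$ is admissible. Theorem 3.1 determines the expected KL of log-concave scores up to a rescaling of the score error by a polynomial in $L$.

Theorem 4.2, the main result, converts this into a rank law for log-concave queries. It uses a tail $\mathcal T_r(\epsilon)$ in which an extra weight $\epsilon$ may be placed on any pairs of keys. For a tolerance $\epsilon\le1$,

$$
\mathcal T_r(\epsilon)\le \frac{c\,\epsilon}{L^3}
\quad\Longrightarrow\quad \mathcal E_r\le\epsilon
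\quad\Longrightarrow\quad
\mathcal T_r(\epsilon)\le C\,\Gamma L^4\log^2(en)\,\epsilon .
$$

The geometric constant $\Gamma$ equals one for any fixed set of keys. Theorem 4.6 treats log-concave keys, where the original tail $T_r$ is the right quantity after division by $n$.

**Contributions.**

1. We sharpen (1) under its own hypotheses and show that the new lower bound is optimal within a factor of six.
2. For log-concave queries, we reduce the gap between necessary and sufficient rank conditions from $1/a$ to a power of $\log(1/a)$. This also gives a target-Fisher lower bound for unrestricted candidates.
3. For log-concave keys, we obtain an explicit bracket that involves neither $a$ nor $\Lambda$.
4. We show that the main theorem needs log-concavity, centering, and a tail that depends on the tolerance.

**Positioning relative to prior work.** The formulation and the reduction to weighted low-rank approximation come from [7]. Polynomial curvature bounds under Gaussian and log-concave designs are known for binary logistic regression [6, 17]. Our softmax comparison holds for any number of tokens and for errors of any size, and it accounts for tokens that the target almost ignores. Section 6 gives further credits.

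## 2 Problem formulation

An input $u$ has $n(u)$ tokens, with $2\le n(u)\le n$ and $n$ the largest length that occurs. It determines pretrained scores $z_0$, a key matrix $K$ with rows $k_i^\top$, and an activation $h\in\mathbb R^{d_h}$. An update $M$ gives

$$
z_M=z_0+\beta KMh,\qquad p_M=\operatorname{softmax}(z_M).
$$

As in [7], the target $(z_*,p_*)$ is generated by a dense update $\Delta_*$. For $0\le r<d_h$, we study

$$
\boxed{\ \mathcal E_r=\inf_{\operatorname{rank}M\le r}\ \mathbb E\,\mathrm{KL}(p_*\|p_M).\ }
$$

Let $\Pi$ subtract from a vector the average of its coordinates. Put $G(u)=\beta^2K^\top\Pi K$, and assume that $G=\mathbb E\,G(u)$ and $\Sigma=\mathbb E\,hh^\top$ are finite. For $H\succeq0$, define

$$
\operatorname{tail}_r(H)=\sum_{j>r}\sigma_j(H^{1/2}\Delta_*\Sigma^{1/2})^2
=\min_{\operatorname{rank}M\le r}\|H^{1/2}(M-\Delta_*)\Sigma^{1/2}\|_{\rm F}^2. \tag{2}
$$

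The equality is the weighted Eckart–Young theorem [7, Lemma C.3]. The tail in (1) is $T_r=\operatorname{tail}_r(G)$.

Write $\operatorname{osc}v=\max_i v_i-\min_i v_i$. The *log-floor* of an input is $\lambda(u)=\log(1/\min_i p_{*,i})$. It satisfies

$$
\max\{\log n(u),\operatorname{osc}z_*\}\le\lambda(u)\le\log n(u)+\operatorname{osc}z_*.
$$

Two of our three settings use the moment condition

$$
\mathbb E\|Wh\|^4\le\kappa\,(\mathbb E\|Wh\|^2)^2\quad\text{for every deterministic matrix }W. \tag{3}
$$

- **(F) Probability floor.** Condition (3) holds, $G(u)$ and $h$ are independent, and almost surely $\min_i p_{*,i}\ge a>0$ and $G(u)\preceq\Lambda G$. These are the hypotheses of (1).
- **(Q) Log-concave queries.** A context variable $\xi$ determines $K$, and $z_0=b(\xi)+Z(\xi)h$. Given $\xi$, the activation $h$ is log-concave with mean zero and covariance $\Sigma$. Almost surely, $\mathbb E[\lambda\mid\xi]\le L$.
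- **(K) Log-concave keys.** There are $n$ keys, which are exchangeable, jointly log-concave, and independent of $h$. The pretrained scores are $z_0=\beta Kq_0(h)$ for some measurable map $q_0$. Condition (3) holds, and $\mathbb E\lambda\le L$.

Setting (Q) permits any pretrained query matrix and any positional biases. Setting (K) permits discrete and uncentered queries. Throughout, $L,\Lambda,\kappa\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 From log-concave score error to attention KL

We begin with a comparison that involves no rank constraint. Let $(z,d)$ be a random pair of vectors in $\mathbb R^n$, representing target scores and score error. Put $p=\operatorname{softmax}(z)$ and

$$
F=\mathbb E\,\mathrm{KL}(p\|\operatorname{softmax}(z+d)),\qquad
w_{ij}=\mathbb E\,p_ip_j,\qquad
X_{ij}=\big(\mathbb E(d_i-d_j)^2\big)^{1/2}.
$$

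For a nonnegative array $x$ with largest entry $x_{\max}$, define

$$
\Theta(x)=\sum_{i,j}w_{ij}\,\varphi(x_{ij})+(x_{\max}-1)_+,
\qquad \varphi(t)=\frac{t^2}{1+t}.
$$

The function $\varphi$ is convex and increasing, and $\psi/2\le\varphi\le\psi$.

**Theorem 3.1 (Floor-free softmax bounds).** *Let $(z,d)$ be log-concave with $\mathbb E\log(1/\min_i p_i)\le L$.*

1. *$F\ge\sum_{i,j}w_{ij}\,\varphi(cX_{ij}/L)$.*
2. *If $\mathbb E d=0$, then $X_{\max}\le CL^2\log(en)\,(1+F)$.*
3. *Let $\ell\ge\max\{1,\log n\}$ and $t=C\ell$. Then $F\le tX_{\max}$. If $tX_{\max}\le1$, then also*
$$F\le\sum_{i,j}(t^2w_{ij}+e^{-2\ell})X_{ij}^2.$$

*In particular, when $\mathbb E d=0$,*

$$
\Theta\!\left(\frac{cX}{L^2\log(en)}\right)\le F\le\Theta(CLX). \tag{4}
$$

The first term of $\Theta$ charges errors between tokens that compete for attention. The second charges a large error on any token, because such an error can move an ignored token to the top.

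Part 1 rests on the log-concavity of $p_ip_j$ as a function of the scores. Part 2 uses expansion of the graph on tokens with edge weights $\mathbb E\,p_ip_j$. Appendix B contains the proof.

## 4 Sharper spectral rank–KL bounds

### 4.1 The optimal bound under a probability floor

**Theorem 4.1 (Sharp floor bound).** *Under (F),*

$$
\mathcal E_r\ge\frac{aT_r}{2+\sqrt{2\Lambda\kappa T_r}}. \tag{5}
$$

*Conversely, let $r\ge0$, $n\ge r+2$, $0<a\le1/n$, $\Lambda\ge1$, $\kappa\ge3$, and $T>0$. Some task satisfying (F) has $T_r=T$ and $\mathcal E_r$ less than six times the right side of (5).*

The bound (5) is always at least $e^2$ times the lower bound in (1). The gain is of order $\Lambda\sqrt\kappa$ for small $T_r$ and of order $\sqrt\Lambda$ for large $T_r$. See Appendix C for the proof.

### 4.2 Log-concave queries

Assume (Q), and let $w_{ij}(\xi)=\mathbb E[p_{*,i}p_{*,j}\mid\xi]$. An *$\epsilon$-reweighting* is a measurable array $\nu_{ij}(\xi)\ge0$ with $\sum_{i,j}\nu_{ij}\le1$ and $\mathbb E\sum_{i,j}\nu_{ij}\le\epsilon$. Define

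$$
G_\nu=\beta^2\,\mathbb E\sum_{i,j}(w_{ij}+\nu_{ij})(k_i-k_j)(k_i-k_j)^\top,
\qquad
\mathcal T_r(\epsilon)=\sup_\nu\ \operatorname{tail}_r(G_\nu).
$$

The extra weight represents the attention that a candidate of error $\epsilon$ may misplace. By (2), this is a concave maximization over $\nu$.

Let $\Gamma\ge1$ be such that, for every deterministic $W$,

$$
\max_{i,j}\|W(k_i-k_j)\|\le\Gamma\ \mathbb E\max_{i,j}\|W(k_i-k_j)\|
\quad\text{almost surely}. \tag{6}
$$

This is the condition $G(u)\preceq\Lambda G$ with the diameter of the keys in place of their variance. Any fixed set of keys has $\Gamma=1$.

**Theorem 4.2 (Floor-free spectral rank–KL bounds).** *Assume (Q) and (6). For $\epsilon>0$, put $\ell=\min\{L,\ \log(en/\min\{\epsilon,1\})\}$. Then*

$$
\psi\big(C\ell^{3/2}\sqrt{\mathcal T_r(\epsilon)}\big)\le\epsilon
\quad\Longrightarrow\quad \mathcal E_r\le\epsilon, \tag{7}
$$

$$
\mathcal E_r\le\epsilon\quad\Longrightarrow\quad
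\psi\!\left(\frac{c\sqrt{\mathcal T_r(\epsilon)}}{\sqrt\Gamma\,L^2\log(en)}\right)\le\epsilon. \tag{8}
$$

*Consequently,*

$$
\boxed{\ 
\psi\!\left(\frac{c\sqrt{\mathcal T_r(\mathcal E_r)}}{\sqrt\Gamma\,L^2\log(en)}\right)
\le\mathcal E_r\le
\psi\big(CL^{3/2}\sqrt{\mathcal T_r(\mathcal E_r)}\big).\ } \tag{9}
$$

Since $\log n\le L$, the thresholds on the tail in (7) and (8) differ by at most $C\Gamma L^9$. The corresponding ratio for (1) is at least $1/a$. Neither threshold depends on the rank or the head dimensions.

Let $G_{\rm F}=\beta^2\,\mathbb E\,K^\top(\operatorname{diag}p_*-p_*p_*^\top)K$, and let $T_r^{\rm F}=\operatorname{tail}_r(G_{\rm F})$ be the target-Fisher tail. Then $\mathcal T_r(0)=2T_r^{\rm F}$, which yields explicit bounds.

**Corollary 4.3 (Unrestricted Fisher bounds).** *Under (Q) and (6),*

$$
\mathcal E_r\ge\psi\!\left(\frac{c\sqrt{T_r^{\rm F}}}{\sqrt\Gamma\,L^2\log(en)}\right).
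$$

*If also $\mathbb E\,(\operatorname{osc}(\beta Kv))^2\le\mu\,v^\top G_{\rm F}v$ for all $v$, then*

$$
\mathcal E_r\le\psi\Big(CL^{3/2}\sqrt{(2+\mu)T_r^{\rm F}}\Big).
$$

In [7], the Fisher tail bounds from below only the error of candidates whose scores stay near the target. Here it bounds the error of every rank-$r$ candidate.

Condition (6) can be removed by passing to a convex relaxation. Put

$$
y_{ij}=\beta\Sigma^{1/2}\Delta_*^\top(k_i-k_j),\qquad
\mathcal F_r=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=d_h-r\}.
$$

With $\Theta$ formed from the weights $w_{ij}(\xi)$, define the convex program

$$
\mathcal R_r(\theta)=\min_{Q\in\mathcal F_r}\mathbb E\,\Theta\big((\theta\|Qy_{ij}\|)_{i,j}\big).
$$

**Theorem 4.4 (Arbitrary key distributions).** *Under (Q) alone, for every integer $s\ge r$,*

$$
\mathcal E_r\ge\mathcal R_r\!\left(\frac{c}{L^2\log(en)}\right),
\qquad
\mathcal E_s\le\mathcal R_r\!\left(CL\,\frac{s+1}{s+1-r}\right).
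$$

*In particular, $\mathcal E_{2r}\le\mathcal R_r(2CL)$.*

*Remark 4.5 (Dependence).* Setting (Q) allows the law of $h$ to vary with the context. Its covariance may vary too. If $\lambda_-\Sigma\preceq\operatorname{Cov}(h\mid\xi)\preceq\lambda_+\Sigma$, each $X_{ij}$ changes by a factor between $\sqrt{\lambda_-}$ and $\sqrt{\lambda_+}$. The same proofs then give the three results above with $c\sqrt{\lambda_-}$ and $C\sqrt{\lambda_+}$ in place of $c$ and $C$.

These results are proved in Appendix D.

### 4.3 Log-concave keys

**Theorem 4.6 (Length-normalized rank–KL bounds).** *Under (K),*

$$
\boxed{\ \frac{c}{(\kappa L)^3}\,\psi\big(\sqrt{T_r/n}\big)
\le\mathcal E_r\le C\log^2(en)\,\psi\big(\sqrt{T_r/n}\big).\ } \tag{10}
$$

*The weighted truncated SVD in (2) achieves the upper bound.*

Appendix E gives the proof.

> **Example: a Gaussian head.** Take independent, identically distributed Gaussian keys and an independent Gaussian activation. Let the target query be linear in the activation, with scores of bounded second moment. Unless the score differences vanish, $a=0$ and (1) gives no lower bound. However, $\kappa\le3$ and $L=O(\log n)$, so (10) determines $\mathcal E_r$ at every rank within a factor $O(\log^5 n)$. It also shows that, for $T_r\le1$, the upper bound in (1) is too large by a factor of order at least $n/\log^2 n$.

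## 5 Which bound applies, and can it be improved?

| Setting | Result | Governing quantity | Gap between the two sides |
|---|---|---|---|
| (F) | Theorem 4.1 with (1) | $T_r$ | $O\big((1+\sqrt{\Lambda\kappa\min\{T_r,1\}})/a\big)$ in error |
| (Q) and (6) | Theorem 4.2 | $\mathcal T_r(\epsilon)$ | $O(\Gamma L^4\ell^3\log^2(en))$ in the tail threshold |
| (Q) | Theorem 4.4 | $\mathcal R_r$ | $2$ in rank, $O(L^3\log(en))$ in score scale |
| (K) | Theorem 4.6 | $T_r/n$ | $O((\kappa L)^3\log^2(en))$ in error |

The following examples limit further improvement.

**Proposition 5.1 (Obstructions).** *Fix $r\ge0$. There are families of two-token tasks, with $L\to\infty$ or $a\to0$, that have the following properties. In parts 1–4, $\Gamma=\Lambda=r+1$.*

1. *Setting (Q) holds, $\mathcal E_r\le1$, and $\mathcal T_r(1)\ge c_rL^4$.*
2. *Settings (Q) and (F) hold, and $\mathcal E_r\le Ca$. Multiplying $\Delta_*$ by $O_r(\log(1/a))$, with the law of $(K,h,p_*)$ unchanged, makes $\mathcal E_r\ge1$.*
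3. *Setting (F) holds, and (Q) holds except for log-concavity. Yet $\mathcal E_r\le Ca$ and $\mathcal T_r(0)\ge c_r$.*
4. *Setting (Q) holds except for centering, with $\Sigma$ read as the second moment. Yet $\mathcal E_r\le1$ and $\mathcal T_r(1)\ge c_r/a^2$.*
5. *Setting (K) holds with $\kappa=3$, $T_r=1$, and $\mathcal E_r\le C/L^3$.*

Parts 1 and 5 show that the powers of $L$ in (8) and (10) are optimal. Parts 3 and 4 show that a power of $1/a$ returns if log-concavity or centering is dropped.

Part 2 explains why the tail must depend on the tolerance. Suppose $c_1\psi(\sqrt T)\le\mathcal E_r\le c_2\psi(\sqrt T)$ with $T=\operatorname{tail}_r(H)$, where $H,c_1,c_2$ depend only on the law of $(K,h,p_*)$. Scaling $\Delta_*$ by $t\ge1$ multiplies $\psi(\sqrt T)$ by at most $t^2$. Hence $c_2/c_1\ge c_r/(a\log^2(1/a))$, even under (Q).

## 6 Related work

**Logit error and KL.** The closest work is [7], whose Fisher comparison and moment argument we refine in Theorem 4.1. Nielsen et al. [16] bound squared logit distance by KL with a factor of order $\log^2(1/a)/a$ when both models have floor $a$. They show that this is tight up to logarithms. We avoid that loss by weighting token pairs and averaging over log-concave scores.

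**Softmax curvature.** Self-concordant analysis of logistic loss goes back to Bach [2]. The rational form used in Appendix C appears in work on logistic bandits [1]. Ostrovskii and Bach [17] and Chardon, Lerasle and Mourtada [6] obtain polynomial dependence on signal strength in binary logistic regression. Parts 1, 3 and 5 of Proposition 5.1 adapt effects familiar from that literature: weak curvature in the signal direction, and exponentially weak curvature for discrete designs.

**Isoperimetry.** Lemma B.1 is a softmax form of the diameter bound for log-concave isoperimetry [11]. It is proved by the Brunn–Minkowski argument used by Bobkov [3]. Kitagawa, Mérigot and Thibert [12] use a related passage from continuous to graph isoperimetry in semi-discrete optimal transport.

**Weighted approximation.** Kronecker-factored Fisher matrices are a standard local approximation [15], and attention-KL weights have been used for cache compression [9]. Our randomized rounding is due to Varadarajan, Venkatesh, Ye and Zhang [18]; see also [8]. The relaxation in Theorem 4.4 follows the robust subspace program of Lerman, McCoy, Tropp and Zhang [13].

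## 7 Limitations

Only Theorem 4.1 has exactly the hypotheses of (1). The other results exchange the floor for log-concavity, a population assumption that we have not tested on trained models. Their constants are not optimized, so the gain is asymptotic. We do not know whether the power $\ell^{3/2}$ in (7) or the factor $\log(en)$ in (8) is necessary.

The bracket (9) is implicit. It leaves a tolerance undecided when its tail lies between the two thresholds, and this can happen over a wide range of tolerances. It is therefore not always a polylogarithmic approximation to the number $\mathcal E_r$. As in [7], the results concern the attention probabilities of one head and a known target.

## 8 Conclusion

In terms of the parameters of (1), the probability floor is unavoidable, and (5) is the best lower bound up to a constant. With log-concave queries or keys, only the mean logarithm of the smallest probability enters, and it enters polynomially. The relevant spectrum is $T_r/n$ for exchangeable log-concave keys. For general keys and log-concave queries, it is the Fisher spectrum after an adversarial reweighting whose size is the error tolerance.

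## References

[1] M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.

[3] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[5] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 1975.

[6] H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

[7] G. Conangla Planes. How much rank does LoRA need? Rank–error bounds for Transformer attention. arXiv:2608.26052, 2026.

[8] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.

[9] S. Ha, J. Lee, Y.-S. Jeon. KV-COBRA: KV cache compression via co-optimized bit-rank allocation. arXiv:2609.24298, 2026.

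[10] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[11] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[12] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21, 2019.

[13] G. Lerman, M. McCoy, J. Tropp, T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.* 15, 2015.

[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[15] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[16] B. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

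[17] D. Ostrovskii, F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15, 2021.

[18] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36, 2007.

## Guide to the appendix

Appendix A collects the tools, and Appendix B proves the softmax comparison. Appendices C, D and E treat settings (F), (Q) and (K). Appendix F constructs the obstructions.

## A Log-concavity and moment lemmas

A probability law $P$ is log-concave if

$$
P((1-\tau)A+\tau B)\ge P(A)^{1-\tau}P(B)^\tau \tag{11}
$$

for all nonempty closed sets $A,B$ and $0<\tau<1$. We use the following standard facts [4, 5, 14].

Such laws are exactly those with a log-concave density on an affine subspace. They are preserved by affine maps, by reweighting with a log-concave function, and by conditioning on a convex set. Borell's lemma states that a real log-concave $Y\not\equiv0$, centered or not, satisfies

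$$
\mathbb P(|Y|\ge t\,\mathbb E|Y|)\le2e^{-ct}\qquad(t\ge0). \tag{12}
$$

Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Integrating (12) and applying the Paley–Zygmund inequality give, for $\ell\ge1$,

$$
\|Y\|_4\le C\|Y\|_1,\qquad
\mathbb P(|Y|\ge\|Y\|_2/2)\ge c,\qquad
\mathbb E\big[Y^2;\,|Y|>C\ell\|Y\|_2\big]\le e^{-2\ell}\|Y\|_2^2. \tag{13}
$$

For a log-concave $d\in\mathbb R^n$, a union bound in (12) gives

$$
\|\operatorname{osc}d\|_2\le C\log(en)\max_{i,j}\|d_i-d_j\|_2. \tag{14}
$$

**Lemma A.1 (Pairwise KL bounds).** *For deterministic $z,d$, put $p=\operatorname{softmax}z$, $Y_{ij}=d_i-d_j$, and $D=\mathrm{KL}(p\|\operatorname{softmax}(z+d))$. Then*

$$
\sum_{i,j}p_ip_j\,\varphi(|Y_{ij}|/4)\le D\le\operatorname{osc}d.
$$

*If $\operatorname{osc}d\le1$, then $D\le\sum_{i,j}p_ip_jY_{ij}^2$. In particular, $D\le\psi(\operatorname{osc}d)$ always.*

*Proof.* We have

$$
D=\log\sum_ip_ie^{d_i}-\sum_ip_id_i. \tag{15}
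$$

Both terms lie in $[\min d,\max d]$, so $D\le\operatorname{osc}d$. Next,

$$
\sum_ip_ie^{d_i}=\sum_{i,j}p_ip_j\,e^{(d_i+d_j)/2}\cosh(Y_{ij}/2).
$$

Jensen's inequality gives $D\ge\sum p_ip_j\log\cosh(Y_{ij}/2)$. For $x\ge0$, integrating $\tanh x\ge x/(1+x)$ gives $\log\cosh x\ge\varphi(x)/2\ge\varphi(x/2)$. This proves the lower bound.

Jensen's inequality also gives $e^D\le\sum p_ip_je^{Y_{ij}}=\sum p_ip_j\cosh Y_{ij}$. Finally, $\cosh y\le1+y^2$ for $|y|\le1$. ∎

**Lemma A.2 (Moment bound, from the proof of [7, Lemma C.1]).** *If $V\ge0$, $m=\mathbb EV^2$, and $\mathbb EV^4\le km^2$, then*

$$
\mathbb E\varphi(V)\ge\frac{m}{1+\sqrt{km}}.
$$

*The right side is increasing in $m$.*

*Proof.* Cauchy–Schwarz gives $m^2\le\mathbb E\varphi(V)\,(m+\mathbb EV^3)$ and $\mathbb EV^3\le\sqrt k\,m^{3/2}$. ∎

## B Proof of the floor-free softmax bounds

**Lemma B.1 (Expansion of the token graph).** *Let $z$ be log-concave with $\operatorname{osc}z\le R$ almost surely, where $R\ge1$. Put $p=\operatorname{softmax}z$, $\pi_i=\mathbb Ep_i$, and $\pi_{ij}=\mathbb Ep_ip_j$. For any vectors $v_1,\dots,v_n$ in a Hilbert space,*

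$$
\sum_{i,j}\pi_i\pi_j\|v_i-v_j\|\le14R\sum_{i,j}\pi_{ij}\|v_i-v_j\|.
$$

*Proof.* Fix a nonempty proper set $S$ of tokens. Let $p_S=\sum_{i\in S}p_i$ and $f(z)=\log(p_S/(1-p_S))$. Since $f$ is a difference of two log-sum-exp functions,

$$
|f(z)-f(z')|\le\operatorname{osc}(z-z').
$$

Put $\Omega=\{\operatorname{osc}\le R\}$, $\alpha=\mathbb P(f\ge0)$, and $\tau=1/(2R)$. The set $(1-\tau)(\Omega\cap\{f\ge0\})+\tau\Omega$ lies in $\{f\ge-1\}$. By (11),

$$
\mathbb P(f\ge-1)\ge\alpha^{1-\tau}\ge\alpha+\tau\alpha(1-\alpha).
$$

On $\{-1\le f<0\}$ we have $p_S(1-p_S)\ge1/6$. Therefore

$$
g:=\mathbb E\,p_S(1-p_S)\ge\frac{\alpha(1-\alpha)}{12R}.
$$

Also $|p_S-\mathbf 1_{\{f\ge0\}}|\le2p_S(1-p_S)$, so $|\pi(S)-\alpha|\le2g$. It follows that

$$
\pi(S)(1-\pi(S))\le(12R+2)g\le14R\sum_{i\in S,\,j\notin S}\pi_{ij}.
$$

This is the claim for $v_i=\mathbf 1_{\{i\in S\}}$. Integrating over level sets proves it for real $v_i$. For vectors, apply the real case to their inner products with a standard Gaussian vector in their span, and average. ∎

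*Proof of Theorem 3.1.* Let $Y_{ij}$ and $D$ be as in Lemma A.1.

**Part 1.** Fix a pair with $X_{ij}>0$. The function $V=-\log(p_ip_j)$ is nonnegative and convex in $z$, and $\mathbb EV\le2L$. Hence the reweighted law $\widetilde{\mathbb P}=e^{-V}\mathbb P/w_{ij}$ is log-concave.

By (13), the event $A=\{|Y_{ij}|\ge X_{ij}/2\}$ has $\mathbb P(A)\ge c_0$ for an absolute $c_0>0$. Using $w_{ij}\le1$ and Jensen's inequality on $A$,

$$
\widetilde{\mathbb P}(A)\ge\mathbb E[e^{-V};A]\ge c_0e^{-2L/c_0}.
$$

On the other hand, (12) under $\widetilde{\mathbb P}$ gives

$$
\widetilde{\mathbb P}(A)\le2\exp\big(-cX_{ij}/\widetilde{\mathbb E}|Y_{ij}|\big).
$$

Comparing the two bounds shows $\widetilde{\mathbb E}|Y_{ij}|\ge cX_{ij}/L$. By convexity of $\varphi$,

$$
\mathbb E\,p_ip_j\varphi(|Y_{ij}|/4)=w_{ij}\,\widetilde{\mathbb E}\varphi(|Y_{ij}|/4)\ge w_{ij}\,\varphi(cX_{ij}/L).
$$

Sum over pairs and apply Lemma A.1.

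**Part 2.** Each $Y_{ij}$ is centered. By (13), there is an absolute $\gamma\in(0,1/2]$ with

$$
\mathbb E(Y_{ij})_+=\tfrac12\mathbb E|Y_{ij}|\ge2\gamma X_{ij}.
$$

Consider the convex set

$$
E=\{\operatorname{osc}z\le C_1L,\ \ |Y_{ij}|\le C_1\log(en)X_{ij}\text{ for all }i,j\}.
$$

For a large absolute $C_1$, Markov's inequality and (12) give $\mathbb P(E^c)\le\gamma^2$. By Cauchy–Schwarz,

$$
\mathbb E[(Y_{ij})_+;E]\ge\gamma X_{ij}. \tag{16}
$$

Apply Lemma B.1 to the law of $z$ conditioned on $E$. Take $v_i=d_i$, viewed as fixed elements of $L^2(\mathbb P)$, so that $\|v_i-v_j\|=X_{ij}$. The conditional weights satisfy $\pi_{ij}\le2w_{ij}$. By averaging, some token $o$ therefore satisfies

$$
\sum_i\pi_iX_{io}\le CL\sum_{i,j}w_{ij}X_{ij}\le CL^2(1+F). \tag{17}
$$

The last step uses part 1, the inequality $x\le1+\varphi(x)$, and $\sum w_{ij}=1$.

By the triangle inequality, some $j$ has $X_{jo}\ge X_{\max}/2$. Keeping only the $j$th term inside the logarithm in (15) gives

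$$
(Y_{jo})_+\le D+\log(1/p_j)+\sum_ip_i|Y_{io}|.
$$

Integrate over $E$ and use (16) and (17):

$$
\frac{\gamma X_{\max}}2\le F+L+C_1\log(en)\sum_i\pi_iX_{io}\le CL^2\log(en)(1+F).
$$

**Part 3.** The bound $F\le tX_{\max}$ follows from Lemma A.1 and (14). Now suppose $tX_{\max}\le1$, and put $e_{ij}=Y_{ij}^2\mathbf 1_{\{|Y_{ij}|>tX_{ij}\}}$. We claim that

$$
D\le t^2\sum_{i,j}p_ip_jX_{ij}^2+\sum_{i,j}e_{ij}.
$$

If $\operatorname{osc}d\le1$, this follows from Lemma A.1. Otherwise a pair attaining $\operatorname{osc}d$ has $|Y_{ij}|>1\ge tX_{ij}$, so $D\le Y_{ij}^2=e_{ij}$. Take expectations and use $\mathbb Ee_{ij}\le e^{-2\ell}X_{ij}^2$ from (13).

**The comparison (4).** Let $\theta=c/(L^2\log(en))$ with $c$ small. Part 1 and convexity give $\sum w_{ij}\varphi(\theta X_{ij})\le F/2$. Part 2 gives $(\theta X_{\max}-1)_+\le F/2$. This proves the lower bound.

For the upper bound, take $\ell=L$ in part 3. Jensen's inequality gives $w_{ij}\ge e^{-2L}$. If $tX_{\max}\le1$, then

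$$
F\le2t^2\sum_{i,j} w_{ij}X_{ij}^2\le\sum_{i,j} w_{ij}\varphi(4tX_{ij}).
$$

Otherwise $F\le tX_{\max}\le4tX_{\max}-1$. In both cases $F\le\Theta(4tX)$. ∎

## C The sharp floor bound

*Proof of Theorem 4.1.* We use [7, Theorem 5.1]: with $R=\operatorname{osc}d$,

$$
\mathrm{KL}(p_*\|\operatorname{softmax}(z_*+d))\ge\frac{R-1+e^{-R}}{R^2}\operatorname{Var}_{p_*}(d).
$$

The coefficient is at least $1/(2+R)$, because $R-2+(2+R)e^{-R}$ vanishes at zero and is nondecreasing.

For a candidate $M$, put $A=M-\Delta_*$, $d=\beta KAh$, and $U=\|\Pi d\|$. Then $\operatorname{Var}_{p_*}(d)\ge aU^2$ and $R\le\sqrt2\,U$. So the KL is at least $a\,\varphi(U/\sqrt2)$.

By independence and (2), $m:=\mathbb EU^2=\operatorname{tr}(GA\Sigma A^\top)\ge T_r$. The variable $S=\operatorname{tr}(G(u)A\Sigma A^\top)$ has mean $m$ and is at most $\Lambda m$. Conditioning on $G(u)$ and using (3) gives

$$
\mathbb EU^4\le\kappa\,\mathbb ES^2\le\kappa\Lambda m^2.
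$$

Lemma A.2, applied to $U/\sqrt2$, proves (5).

For the converse, let $\beta=1$ and $\Delta_*=-\sqrt T\,I_{r+1}$. Choose $K_0\in\mathbb R^{n\times(r+1)}$ with orthonormal centered columns, the first being $-\Pi e_1/\|\Pi e_1\|$. Take independent Bernoulli variables $\eta,\eta'$ with means $1/\Lambda$ and $3/\kappa$, and independent uniform signs $s_j$. Set

$$
K=\sqrt\Lambda\,\eta K_0,\qquad h=\sqrt{\kappa/3}\,\eta'\,(1,s_2,\dots,s_{r+1}).
$$

Then $G=\Sigma=I$, $G(u)\preceq\Lambda G$, and $T_r=T$. A vector $s$ of independent signs satisfies $\mathbb E\|Ws\|^4\le3\|W\|_{\rm F}^4$. Fixing its first sign does not change the law of $\|Ws\|$, so (3) holds. Choose $z_0$ so that $p_*$ has first coordinate $a$ and its other coordinates are equal.

The candidate $M=\Delta_*+\sqrt T\,e_1e_1^\top$ has rank $r$. It is exact outside an event of probability $3/(\Lambda\kappa)$. On that event its score error is $-be_1$ up to a common shift, where $b>0$ and $b^2\le2\Lambda\kappa T/3$. The KL there is

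$$
\log(1-a+ae^{-b})+ab\le a(e^{-b}-1+b)\le a\min\{b^2/2,b\}.
$$

Hence $\mathcal E_r\le a\min\{T,\sqrt{6T/(\Lambda\kappa)}\}$. This is at most $2+\sqrt{12}<6$ times the right side of (5). ∎

## D Proofs for log-concave queries

Given $\xi$, the pair $(z_*,z_M-z_*)$ is affine in $h$, and its second component is centered. Theorem 3.1 therefore applies conditionally, with

$$
X_{ij}(M)=\|\beta\Sigma^{1/2}M^\top(k_i-k_j)-y_{ij}\|.
$$

Candidates correspond to orthogonal projections in the following sense.

- **(P1)** If $\operatorname{rank}M\le r$, some projection $Q$ of rank $d_h-r$ satisfies $X_{ij}(M)\ge\|Qy_{ij}\|$ in every context. Take any such $Q$ that annihilates the range of $\Sigma^{1/2}M^\top$.
- **(P2)** If $Q$ is a projection of rank $d_h-r$, then $M=\Delta_*\Sigma^{1/2}(I-Q)\Sigma^{\dagger/2}$ has rank at most $r$ and $X_{ij}(M)\le\|Qy_{ij}\|$. Indeed, $(M-\Delta_*)\Sigma^{1/2}=-\Delta_*\Sigma^{1/2}QP_\Sigma$, where $P_\Sigma$ projects onto the range of $\Sigma$.

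Put $S_\nu=\mathbb E\sum_{i,j}(w_{ij}+\nu_{ij})y_{ij}y_{ij}^\top$. The quantity $\operatorname{tail}_r(G_\nu)$ is the sum of the $d_h-r$ smallest eigenvalues of $S_\nu$. The matrices $S_\nu$ form a bounded convex set, and $\mathcal F_r$ is compact and convex. Ky Fan's principle and the minimax theorem give

$$
\mathcal T_r(\epsilon)=\sup_\nu\min_{Q\in\mathcal F_r}\operatorname{tr}(QS_\nu)
=\min_{Q\in\mathcal F_r}\sup_\nu\operatorname{tr}(QS_\nu). \tag{18}
$$

For a nonnegative array $x(\xi)$, write

$$
N_\epsilon(x)=\sup_\nu\ \mathbb E\sum_{i,j}(w_{ij}+\nu_{ij})x_{ij}^2,
$$

where $\nu$ ranges over the $\epsilon$-reweightings.

**Lemma D.1 (Rounding, after [18]).** *For $Q\in\mathcal F_r$, there is a random orthogonal projection $\widehat Q$ of rank $d_h-r$ such that, for all $y$ and all $\ell\ge1$,*

$$
\mathbb E\big(\|\widehat Qy\|^2-32\ell\,y^\top Qy\big)_+\le e^{-2\ell}\,y^\top Qy.
$$

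*Proof.* Let $Q$ have eigenvalues $q_k\in[0,1]$ and orthonormal eigenvectors $f_k$. Form $d_h-r$ disjoint groups of indices, each with eigenvalue sum in $[1/2,1]$. This is possible because the unused eigenvalues sum to at least one before each step. One then takes either a single eigenvalue of size at least $1/2$, or smaller ones until their sum first reaches $1/2$.

With independent uniform signs $s_k$, put $v_g=\sum_{k\in g}s_k\sqrt{q_k}\,f_k$ for each group $g$. These vectors are orthogonal, and $\|v_g\|^2\ge1/2$. Let $\widehat Q$ project onto their span. Then

$$
\|\widehat Qy\|^2\le2\sum_g\langle v_g,y\rangle^2.
$$

Each $\langle v_g,y\rangle$ is a Rademacher sum with some variance $b_g$, and $\sum_g b_g\le y^\top Qy$. The claim is trivial if all $b_g$ vanish. For $b_g>0$, the sub-Gaussian bound for Rademacher sums gives $\mathbb E\exp(\langle v_g,y\rangle^2/(4b_g))\le\sqrt2$.

By convexity, $V=\|\widehat Qy\|^2/(8y^\top Qy)$ satisfies $\mathbb Ee^V\le\sqrt2$. Since $x_+\le e^{x-1}$,

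$$
8\,\mathbb E(V-4\ell)_+\le8\sqrt2\,e^{-1-4\ell}\le e^{-2\ell}.\qquad∎
$$

*Proof of Theorem 4.2.*

**Sufficiency.** Every array $x$ satisfies

$$
e^{-2\ell}\,\mathbb E\sum_{i,j}x_{ij}^2\le N_\epsilon(x). \tag{19}
$$

If $\ell=L$, this follows from $w_{ij}\ge e^{-2L}$. Otherwise the constant array $\nu_{ij}=e^{-2\ell}$ is an $\epsilon$-reweighting.

Take $Q$ attaining the last minimum in (18), and let $x_{ij}^2=y_{ij}^\top Qy_{ij}$. Then $N_\epsilon(x)=\mathcal T_r(\epsilon)$. Round $Q$ by Lemma D.1 and put $\hat x_{ij}=\|\widehat Qy_{ij}\|$. Since $w_{ij}+\nu_{ij}\le2$,

$$
N_\epsilon(\hat x)\le32\ell\,N_\epsilon(x)+2\,\mathbb E_\xi\sum_{i,j}(\hat x_{ij}^2-32\ell\,x_{ij}^2)_+.
$$

By Lemma D.1 and (19), the right side has average at most $34\ell\,\mathcal T_r(\epsilon)$ over the rounding. By (P2), some candidate $M$ of rank at most $r$ therefore has

$$
N:=N_\epsilon(X)\le34\ell\,\mathcal T_r(\epsilon),\qquad X=X(M).
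$$

Let $t\ge1$ be the multiple of $\ell$ in Theorem 3.1(3). That statement applies because $\ell\ge\max\{1,\log n\}$. With $C$ large, the hypothesis of (7) gives $2t^2N\le\max\{\epsilon,\epsilon^2\}$.

Suppose $\epsilon\ge1$. A reweighting may then put unit weight on a maximizing pair in every context, so $\mathbb EX_{\max}^2\le N$. The error of $M$ is at most $t\,\mathbb EX_{\max}\le t\sqrt N\le\epsilon$.

Suppose $\epsilon<1$, and let $\mathcal B=\{\xi:tX_{\max}>1\}$. If $\mathbb P(\mathcal B)>\epsilon$, put weight $\epsilon/\mathbb P(\mathcal B)$ on a maximizing pair in each context of $\mathcal B$. This gives $N\ge\epsilon/t^2$, a contradiction. So $\mathbb P(\mathcal B)\le\epsilon$, and unit weight on those pairs is allowed. On $\mathcal B$ we have $tX_{\max}\le t^2X_{\max}^2$. Theorem 3.1(3) and (19) bound the error of $M$ by

$$
t^2\,\mathbb E\Big[\sum_{i,j}w_{ij}X_{ij}^2+\mathbf 1_{\mathcal B}X_{\max}^2\Big]
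+e^{-2\ell}\,\mathbb E\sum_{i,j}X_{ij}^2
\le(t^2+1)N\le\epsilon.
$$

**Necessity.** Suppose $\mathcal E_r\le\epsilon$, where we also allow $\epsilon=0$. Fix $\delta>\epsilon$ and a candidate with error at most $\delta$. Take $Q$ from (P1), and put

$$
x_{ij}=\theta\|Qy_{ij}\|,\qquad\theta=\frac{c}{L^2\log(en)}.
$$

By (4), $\mathbb E\,\Theta(x)\le\delta$. In particular $\mathbb Ex_{\max}\le1+\delta$, so (6) gives $x_{\max}\le\Gamma(1+\delta)$ almost surely.

Let $\nu$ be an $\epsilon$-reweighting. In a context with $x_{\max}\le2$,

$$
\sum_{i,j}(w_{ij}+\nu_{ij})x_{ij}^2\le3\sum_{i,j}w_{ij}\varphi(x_{ij})+4\sum_{i,j}\nu_{ij}.
$$

In any other context, the left side is at most

$$
2x_{\max}^2\le4\Gamma(1+\delta)(x_{\max}-1).
$$

Taking expectations and using (18),

$$
\theta^2\,\mathcal T_r(\epsilon)\le N_\epsilon(x)\le7\delta+4\Gamma(1+\delta)\delta\le15\Gamma\max\{\delta,\delta^2\}.
$$

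Let $\delta\downarrow\epsilon$. This proves (8), since $\psi(\sqrt v)\le\epsilon$ is equivalent to $v\le\max\{\epsilon,\epsilon^2\}$.

**The bracket.** The lower bound in (9) is (8) at $\epsilon=\mathcal E_r$. The upper bound is trivial if $\mathcal E_r=0$. Otherwise, for $0<\epsilon<\mathcal E_r$, the implication (7) and monotonicity give

$$
\epsilon<\psi\big(CL^{3/2}\sqrt{\mathcal T_r(\mathcal E_r)}\big).
$$

Let $\epsilon\uparrow\mathcal E_r$. ∎

*Proof of Corollary 4.3.* At $\nu=0$, the pairwise formula for variance gives $G_\nu=2G_{\rm F}$. So $\mathcal T_r(\epsilon)\ge2T_r^{\rm F}$. Under the extra hypothesis, every reweighting has $G_\nu\preceq(2+\mu)G_{\rm F}$. Then (2) gives $\mathcal T_r(\epsilon)\le(2+\mu)T_r^{\rm F}$. Insert these bounds in (9). ∎

*Proof of Theorem 4.4.* The lower bound follows from (4) and (P1), since projections of rank $d_h-r$ belong to $\mathcal F_r$.

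For the upper bound we may assume $s<d_h$, as otherwise $\mathcal E_s=0$. Let $Q\in\mathcal F_r$. The matrix $I-Q\succeq0$ has trace $r$, so its $(s+1)$th largest eigenvalue is at most $r/(s+1)$. Let $\widehat Q$ project onto the orthogonal complement of its top $s$ eigenvectors. Then

$$
\|\widehat Qy\|\le\frac{s+1}{s+1-r}\,\|Qy\|\qquad\text{for all }y.
$$

Apply (P2) at rank $s$ and the upper bound in (4), and minimize over $Q$. ∎

## E Proof for log-concave keys

*Proof of Theorem 4.6.* Fix a candidate $M$ and put $A=M-\Delta_*$. Given $h$, the pair $(z_*,\beta KAh)$ is linear in $K$ and hence log-concave. We have

$$
G(u)=\frac{\beta^2}{2n}\sum_{i,j}(k_i-k_j)(k_i-k_j)^\top.
$$

By exchangeability, all conditional distances $X_{ij}$ with $i\ne j$ therefore equal

$$
X(h)=\sqrt{2/(n-1)}\ \|G^{1/2}Ah\|.
$$

By (2), $m:=\mathbb EX^2\ge2T_r/(n-1)$, with equality for the weighted truncated SVD. By (3), $\mathbb EX^4\le\kappa m^2$.

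For the upper bound, Lemma A.1 and (14) bound the error by

$$
\mathbb E\,\psi(\operatorname{osc}d)\le\psi(\|\operatorname{osc}d\|_2)\le\psi\big(C\log(en)\sqrt m\big).
$$

Apply this to the SVD candidate, and use $\psi(bx)\le b^2\psi(x)$ for $b\ge1$.

For the lower bound, put $L'=4\kappa L$, and call $h$ *good* if $\mathbb E[\lambda\mid h]\le L'$. The other activations have probability at most $1/(4\kappa)$. By Cauchy–Schwarz, they contribute at most $m/2$ to $\mathbb EX^2$.

Fix a good $h$. The event $\{\operatorname{osc}z_*\le2L'\}$ is convex, invariant under permuting tokens, and has conditional probability at least $1/2$. Apply Lemma B.1 on this event with orthonormal vectors $v_i$. Here $\pi_i=1/n$ and $\pi_{ij}\le2w_{ij}(h)$, where $w_{ij}(h)=\mathbb E[p_{*,i}p_{*,j}\mid h]$. Thus

$$
\sum_{i\ne j}w_{ij}(h)\ge\frac{1-1/n}{56L'}\ge\frac1{112L'}.
$$

By Theorem 3.1(1), the error of $M$ is at least $\mathbb E\varphi(V)/(112L')$, where $V=cX\mathbf 1_{\rm good}/L'$. This variable satisfies

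$$
\mathbb EV^2\ge\frac{c^2m}{2L'^2},\qquad \mathbb EV^4\le4\kappa(\mathbb EV^2)^2.
$$

Lemma A.2 and $\sqrt\kappa\le L'$ give $\mathbb E\varphi(V)\ge c\,\varphi(\sqrt m)/L'^2$. Since $m\ge T_r/n$ and $\varphi\ge\psi/2$, the lower bound follows. ∎

## F Obstruction constructions

*Proof of Proposition 5.1.* For two tokens with target score gap $g$ and gap error $y$, the KL is

$$
D(g,y)=\int_0^y\big(\sigma(g+s)-\sigma(g)\big)\,ds,\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$

Both $1-\sigma(|x|)$ and $\sigma'(x)$ are at most $e^{-|x|}$. Hence

$$
D(g,y)\le e^{-|g|}\psi(|y|)\qquad\text{whenever }gy\ge0. \tag{20}
$$

Let $m=r+1$, $\beta=1$, and $B\ge1$. For parts 1–4, let $\xi$ be uniform on $\{1,\dots,m\}$, and take

$$
k_1=e_\xi,\qquad k_2=0,\qquad \Delta_*=-tI_m.
$$

The activation is independent of $\xi$ and has independent coordinates, with $\Sigma=I$. Choose $z_0$ so that $z_*=(g,0)$ for the affine function $g$ of $h$ specified below.

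Then $\Gamma=\Lambda=m$, and $w_{12}$ does not depend on $\xi$. Each $G_\nu$ is diagonal, and its smallest diagonal entry is largest when the extra weight is spread evenly. So

$$
\mathcal T_r(\epsilon)=(2w_{12}+\min\{\epsilon,1\})\,t^2/m.
$$

Setting the first diagonal entry of $\Delta_*$ to zero shows that $\mathcal E_r\le\mathbb E[D(g,th_1)\mid\xi=1]$.

**Part 1.** Let $h$ be uniform on $[-\sqrt3,\sqrt3]^m$, with $g=Bh_\xi$ and $t=B^2$. We may take $L=2B$. By (20),

$$
\mathcal E_r\le B^2\,\mathbb E\,|h_1|e^{-B|h_1|}\le1,
$$

while $\mathcal T_r(1)\ge B^4/m$.

**Part 2.** Use the same $h$ with $g=-B$, so that $a=\sigma(-B)$. For $t=1$, the bound on $\sigma'$ gives $\mathcal E_r\le Ca$.

For general $t$, every rank-$r$ candidate has $\|M-\Delta_*\|_{\rm F}\ge t$. In some context its gap error $y$ is therefore centered and log-concave with $\|y\|_2\ge t/\sqrt m$. Since $D(-B,y)\ge y_+-B-1-ay$, (13) gives

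$$
\mathcal E_r\ge(ct/\sqrt m-B-1)/m.
$$

This is at least one for $t=C_rB$.

**Part 3.** Let each $h_i$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Then (3) holds with $\kappa=3$. Take $g=Bh_\xi$ and $t=1$. Here $a=\sigma(-\sqrt2B)$, and (20) gives $\mathcal E_r\le Ca$. But $w_{12}\ge1/8$, so $\mathcal T_r(0)\ge1/(4m)$.

**Part 4.** Let $h_1\equiv1$, with the other coordinates as in part 1. Take $g=B$ and $t=e^B$, so that $a=\sigma(-B)$. Then (20) gives $\mathcal E_r\le1$, while $\mathcal T_r(1)\ge e^{2B}/m$.

**Part 5.** Take two independent standard Gaussian keys in $\mathbb R^m$, an activation $h$ of independent uniform signs, and $\Delta_*=-I$. Then $G=\Sigma=I$ and $T_r=1$. Choose $q_0$ so that the target query is $Bh_1e_1$. We may take $L=3B$.

Setting the first diagonal entry of $\Delta_*$ to zero gives a gap error $y\sim N(0,2)$ with $g=By$. By (20),

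$$
\mathcal E_r\le\mathbb E\,y^2e^{-B|y|}\le C/B^3.
$$

Letting $B\to\infty$ in each construction completes the proof. ∎
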